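# Non-Identifiability of Additive Noise Models with Countably Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering the graph of an additive noise model when the list of variables is not finite. For finitely many variables, Peters, Mooij, Janzing and Schölkopf (2014) prove that the distribution of a restricted additive noise model determines its graph. We show that this fails for countably many variables, even if all of them are observed and each has finitely many ancestors. Every distribution in a dense class on $\mathbb R^p$ extends to a single countable system that follows a restricted additive noise model for each of the $p!$ orderings of the original variables. The functions are analytic and Lipschitz, and the noise can be logistic or have any shape from a dense class. Faithfulness does not restore identifiability. As a finite consequence, we obtain a sequence of variables in which every initial segment has an identifiable graph, and every new variable reverses all edges between consecutive variables. We also prove that neither the exponential tails nor the infinite out-degrees of these examples can be dispensed with.

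## 1. Introduction

A causal analysis starts from a list of variables, and this list is rarely final. One can usually measure a further mediator, or describe a mechanism in more detail. We would like the direction inferred between two variables to survive such refinements, or at least to settle as they accumulate.

In this work we study this question for additive noise models (ANMs). On any fixed finite list of variables, a mild restriction makes their graph identifiable (Peters et al., 2014). Suppose now that there are countably many variables, that each has finitely many ancestors, and that every finite ancestral subsystem satisfies the restriction. The system is then an increasing union of identifiable models. We show that its distribution may nevertheless say nothing about the causal order of a given finite set of variables.

Sections 1.1 and 1.2 fix the notation, and Section 2 reviews related results. Section 3 contains the constructions (Theorems 9 and 10) and their consequences for finitely many variables. Section 4 gives two conditions under which identifiability does extend. All proofs are in the appendix.

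We use three classical tools: the conditional quantile transform (Rosenblatt, 1952; Peters et al., 2014, Proposition 10), deconvolution by imaginary shifts (Hirschman and Widder, 1955), and the rebracketing of an infinite product known as the Eilenberg–Mazur swindle (Mazur, 1959). The new step is Lemma 8, which provides a class of conditional distributions in which the first two can be iterated indefinitely. Statements of Peters et al. (2014) are numbered as in the arXiv version.

### 1.1 Additive Noise Models on Countable Graphs

Let $V$ be finite or countable. Throughout, every node of a directed acyclic graph (DAG) over $V$ has **finitely many ancestors**. We write $\mathrm{PA}_j$ for the parents of $j$ and $\mathrm{ND}_j$ for its non-descendants, excluding $j$. A set is **ancestral** if it contains the parents of its elements. An **ANM** consists of equations
$$X_j=f_j(X_{\mathrm{PA}_j})+N_j,\qquad j\in V,$$
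with continuous functions and jointly independent noise variables that have strictly positive densities. Each $X_j$ is a function of finitely many noise variables. On a finite ancestral set, the density is the product of the factors $p_{N_j}(x_j-f_j(x_{\mathrm{PA}_j}))$. These marginals determine the joint distribution.

An ANM is **nonlinear** if, for all $j$ and $i\in\mathrm{PA}_j$, the function $f_j$ is not affine in $x_i$ for some value of its other arguments. A distribution is **faithful** to a DAG if every conditional independence among finitely many variables corresponds to a $d$-separation.

### 1.2 Restricted Additive Noise Models

For a function $f$ and positive densities $e^{\xi}$ and $e^{\ell}$, put $\pi(x,y)=\xi(x)+\ell(y-f(x))$.

**Condition 1.** *There is a point at which $\pi_{xy}\ne0$ and $\partial_x(\pi_{xx}/\pi_{xy})\neq0$.*

This is Condition 18 of Peters et al. (2014) for the triple $(f,e^\xi,e^\ell)$, in the form from which their Appendix A.5 derives it. It goes back to Hoyer et al. (2009).

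**Definition 2.** *An ANM is **restricted** if the following hold. Its functions and noise densities are three times continuously differentiable, no function is constant in an argument, and all finite marginals have continuous positive densities. For all $j$, all $i\in\mathrm{PA}_j$ and all finite $S$ with $\mathrm{PA}_j\setminus\{i\}\subseteq S\subseteq\mathrm{ND}_j\setminus\{i\}$, there is an $x_S$ such that*
$$\big(f_j(x_{\mathrm{PA}_j\setminus\{i\}},\cdot),\ p_{X_i\mid X_S=x_S},\ p_{N_j}\big)$$
*satisfies Condition 1.*

**Theorem 3 (Peters et al., 2014, Theorems 27 and 33).** *Let $V$ be finite. Two restricted ANMs with the same distribution have the same graph. Given consistent regression and an independence oracle, the algorithm RESIT returns this graph.*

The proof works backwards from a sink, and a countable DAG need not have one.

**Problem 4.** *Do two restricted ANMs over a countable set have the same graph whenever they have the same distribution?*

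## 2. Related Results

### 2.1 Hidden Mediators

Cai et al. (2019) allow unobserved mediators between two variables. They use the Fourier transform to compute the noise that a backward model would need, and argue that such a model usually does not exist. Meier et al. (2025) assume that it does not exist. Schultheiss and Bühlmann (2024) use independent residuals as a proxy for causal correctness in the presence of hidden variables. Lemma 8 below gives a backward model with one hidden variable for a dense class of distributions. In Theorems 9 and 10, however, nothing is hidden: the competing models have the same variables and the same joint distribution.

### 2.2 Conclusions That Change

Kelly and Mayo-Wilson (2010) show that consistent methods can be forced to reverse an edge many times as the sample size grows. Our reversals occur in the population, where the graph is identifiable at every step. Faller et al. (2024) give finite examples in which PC, FCI and a linear non-Gaussian method return incompatible graphs on different subsets of variables. We obtain an unending sequence of such conflicts, which observing all variables does not resolve.

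### 2.3 Infinitely Many Variables

Peters and Halpern (2021) study the semantics of structural equations with infinitely many variables. Peters et al. (2013) prove identifiability for time series, where the order in time is known. Under faithfulness, the skeleton and the v-structures of a countable DAG remain identifiable, because two non-adjacent nodes are separated by the finite parent set of one of them. We are not aware of an earlier answer to Problem 4.

## 3. Non-Identifiability of Countable Additive Noise Models

### 3.1 Regular Distributions and Admissible Noise

We call $u:\mathbb R^d\to\mathbb R$ **tame** if, for some $\tau>0$, it extends holomorphically and with bounded gradient to the tube $\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta|<\tau\}$. Tame functions are real analytic and globally Lipschitz.

**Definition 5.** *A conditional density $k(y\mid x)$, with $y\in\mathbb R$, $x\in\mathbb R^d$ and $d\ge0$, is **regular** if $\log k$ is tame and its distribution function $K$ satisfies, for some $c>0$,*
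$$k(y\mid x)\ge c\,\min\{K(y\mid x),\,1-K(y\mid x)\}\qquad\text{for all }x,y.\tag{1}$$
*A distribution on $\mathbb R^p$ is **regular** if the conditional density of $X_j$ given $X_A$ is regular for all $j$ and all $A\not\ni j$.*

For a density $\nu$ we write $\nu_s(n)=\nu(n/s)/s$ and $\hat\nu(\omega)=\int\nu(n)e^{i\omega n}dn$.

**Definition 6.** *A density $\nu=e^\ell$ is **admissible** if*

- *(N1) $\ell$ is tame and $\limsup_{n\to\infty}\ell'(n)<0<\liminf_{n\to-\infty}\ell'(n)$;*
- *(N2) there are $a,c,\varepsilon>0$ such that $|\hat\nu(\omega)|\ge ce^{-a|\omega|}$ for $|\operatorname{Im}\omega|<\varepsilon$.*

*A **$\nu$-model** is a nonlinear restricted ANM with tame functions in which every noise density is $\nu_s$ for some $s>0$.*

By (N1), $\nu$ has exponential tails, so $\hat\nu$ is holomorphic in a strip around the real axis.

**Proposition 7.**

1. *The logistic density and the density proportional to $\exp(-\sqrt{1+n^2})$ are admissible. Admissible densities are dense, in total variation, among all densities on $\mathbb R$.*
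2. *If $\nu$ is admissible and $b$ is bounded and tame, then a density of the form $e^{b(x)}\prod_i\nu(x_i)$ is regular. Regular densities are dense among all densities on $\mathbb R^p$.*

**Proof.** See Appendix A.2. ∎

The results below are therefore not tied to a particular parametric family of noise distributions.

### 3.2 Adding One Variable

With the help of one new variable, a regular conditional distribution can be given additive noise. Moreover, the conditional distribution of the new variable is regular again.

**Lemma 8.** *Let $\nu$ be admissible and $k(y\mid x)$ regular. There are $s>0$, a tame function $f(x,z)$ and a regular conditional density $k^+(z\mid x,y)$ such that*
$$k(y\mid x)\,k^+(z\mid x,y)=\nu(z)\,\nu_s\big(y-f(x,z)\big).\tag{2}$$
*Furthermore, $\inf\partial_zf>0$ and $f(0,\cdot)$ is not affine.*

**Proof.** See Appendix A.3. ∎

The left-hand side of (2) generates $Y$ before $Z$. The right-hand side generates $Z$ before $Y$, and both of its factors have additive noise.

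### 3.3 From One to Countably Many Variables

Iterating Lemma 8 yields conditional densities $k_0,k_1,k_2,\dots$ such that any two consecutive ones multiply to a pair of additive noise equations. Their product can be bracketed in two ways:
$$(k_0k_1)(k_2k_3)(k_4k_5)\cdots\;=\;k_0\,(k_1k_2)(k_3k_4)\cdots.$$
In a finite product, one of the two bracketings leaves the last factor unpaired. In the infinite product there is no last factor. After a change of variables that secures Condition 1 and faithfulness, this answers Problem 4.

**Theorem 9.** *Let $\nu$ be admissible. There is a sequence $X_1,X_2,\dots$ whose distribution is generated by two $\nu$-models. Their graphs are the fully connected DAGs with the orders*
$$2,1,4,3,6,5,\dots\qquad\text{and}\qquad1,3,2,5,4,7,6,\dots$$
*The distribution is faithful to both graphs.*

**Proof.** See Appendix A.5. ∎

The same idea allows us to prescribe a finite marginal distribution and to realize all of its causal explanations at once.

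**Theorem 10.** *Let $\nu$ be admissible and let $\mathbf X=(X_1,\dots,X_p)$ have a regular distribution. There is a countable family of random variables $\mathbf W\supseteq\mathbf X$ with the following property. For every DAG $H$ to which the distribution of $\mathbf X$ is Markov, the distribution of $\mathbf W$ is generated by a $\nu$-model such that*

1. *its graph induces the subgraph $H$ on $\mathbf X$;*
2. *$H$ is a true causal graph for $\mathbf X$: every intervention on components of $\mathbf X$ gives $\mathbf X$ the distribution computed from $H$ by truncated factorization.*

**Proof.** See Appendix A.6. ∎

The family $\mathbf W$ does not depend on $H$, and $H$ may be any of the $p!$ fully connected DAGs. Suppose we know the whole distribution of $\mathbf W$, that it comes from a restricted ANM, and the shape of the noise. We still learn no more about the causal graph of $\mathbf X$ than the Markov condition tells us.

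**Example 11.** Let $X_2=10\sin X_1+N$, where $X_1$ and $N$ are independent and logistic. This is a restricted ANM by Lemma 18, and its distribution is regular by Proposition 7. Theorem 10 embeds it in two fully observed restricted ANMs with the same distribution. In one, $\mathbf E[X_2\mid do(X_1=x)]=10\sin x$. In the other, $X_1$ has no effect on $X_2$.

### 3.4 Consequences for Finitely Many Variables

Theorem 3 applies to each finite set in the next corollary, so the graph in question is the one that RESIT returns in the population.

**Corollary 12.**

1. *In Theorem 9, every initial segment $(X_1,\dots,X_p)$ follows a $\nu$-model and is faithful to its graph. Adding $X_{p+1}$ reverses all $p-1$ edges between $X_n$ and $X_{n+1}$ with $n<p$.*
2. *In Theorem 10, let $H_1,H_2,\dots$ be any sequence of DAGs to which $\mathbf X$ is Markov. There are sets $\mathbf X\subseteq B_1\subseteq B_2\subseteq\dots\subseteq\mathbf W$ with $|B_t|\le2pt$ such that $B_t$ follows a $\nu$-model whose graph induces $H_t$ on $\mathbf X$.*

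One might hope that a non-additive equation at a sink affects only the edges into that sink. Theorem 3 cannot be improved in this way.

**Corollary 13.** *For every $p\ge2$ there is a structural equation model on $p$ variables, with independent noises and a faithful distribution, such that:*

1. *all variables except one sink follow a $\nu$-model;*
2. *the joint distribution of all $p$ variables is also generated by a $\nu$-model in which a path through all $p$ nodes has every edge reversed.*

**Proof.** For both corollaries, see Appendix A.7. ∎

## 4. Conditions That Restore Identifiability

Our examples have exponential tails and nodes with infinitely many children. We now show that both features matter.

### 4.1 Lighter Tails

**Proposition 14.** *Consider two nonlinear ANMs over a countable set with the same distribution. Assume that every log noise density $\ell$ is twice continuously differentiable, that $\ell''$ is bounded, and that $\ell'$ is unbounded both above and below. Then the two graphs coincide.*

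**Proof.** See Appendix A.8. ∎

This covers nonlinear models with Gaussian noise (Peters et al., 2014, Corollary 30). Like the sink criterion of Rolland et al. (2022), the proof uses the curvature of the log-density in one coordinate, but it needs only a finite marginal.

Together with Theorem 9, it locates a threshold. For noise shapes proportional to $\exp(-(1+n^2)^{\alpha/2})$ with $1\le\alpha\le2$, countable nonlinear restricted ANMs are identifiable **if and only if $\alpha>1$**.

### 4.2 Finitely Many Children

**Proposition 15.** *Let $\nu$ be admissible. If two $\nu$-models have the same distribution and every node has finitely many children in both graphs, then the graphs coincide.*

**Proof.** See Appendix A.9. ∎

The proof compares the interactions of highest order in the log-density. For finite models, related structure is studied by Enouen et al. (2025).

## 5. Discussion and Future Work

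Finiteness is a substantive assumption in the identifiability theorem for restricted additive noise models. It cannot be replaced by finite ancestor sets, analyticity, faithfulness and a known log-concave noise shape, even taken together. With exponential tails, the identified direction between two variables can depend on where the list of variables ends.

The original distribution and the noise shape range over dense classes, but the additional variables are constructed for the purpose. We do not claim that typical countable models are non-identifiable. Our examples also have finite but unbounded in-degrees, and we do not control the noise scales and Lipschitz constants uniformly over the nodes. Whether bounded in-degree alone restores identifiability remains open.

## Appendix A. Proofs

### A.1 Some Lemmata

**Lemma 16.**

1. *Sums and compositions of tame functions are tame. Each derivative of positive order of a tame function is bounded on a smaller tube.*
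2. *Let $u_r$ be a measurable family of tame functions with a common tube and a common gradient bound $B$. If $G=\int e^{u_r}d\mu(r)$ is finite and positive at one real point, then $\log G$ is tame. In particular, marginals of a density with tame logarithm have tame logarithms.*
3. *Let $u(x,t)$ be tame with $\partial_tu\ge b>0$ at real points. Then the function $v$ defined by $u(x,v(x,w))=w$ is tame.*

**Proof.** (1) A tame function satisfies $|\operatorname{Im}u(\zeta)|\le B|\operatorname{Im}\zeta|$, so it maps thin tubes into thin strips. The second claim is Cauchy's estimate.

(2) The bound $|e^{u_r(\zeta)}|\le e^{B|\zeta-x|}e^{u_r(x)}$ shows that $G$ is holomorphic on the tube. If $B|\operatorname{Im}\zeta|\le\log\frac32$, then $|e^{u_r(\zeta)-u_r(\operatorname{Re}\zeta)}-1|\le\frac12$, and hence $|G(\zeta)/G(\operatorname{Re}\zeta)-1|\le\frac12$. On this thinner tube, $\operatorname{Re}G>0$ and $|\nabla G(\zeta)|\le\frac32B\,G(\operatorname{Re}\zeta)\le3B|G(\zeta)|$.

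(3) Fix a real point $(x_0,t_0)$, and put $w_0=u(x_0,t_0)$ and $D=\partial_tu(x_0,t_0)$. By (1) there is a $\delta>0$, independent of this point, such that $|\partial_tu-D|\le b/2$ for complex $|x-x_0|\le\delta$ and $|t-t_0|\le\delta$. Let $\delta'=\min\{\delta,b\delta/(2B+2)\}$. If $(x,w)$ is within $\delta'$ of $(x_0,w_0)$, then $t\mapsto t-(u(x,t)-w)/D$ is a contraction of the disc $|t-t_0|\le\delta$ into itself. Its fixed point extends $v$ holomorphically. These extensions agree on overlaps by the identity theorem, and Cauchy's estimate bounds their gradients uniformly on the tube of radius $\delta'/2$. ∎

**Lemma 17.** *Let $k(y\mid x)$ be a conditional density with tame logarithm and $|\partial_y\log k|\le B$ at real points.*

1. *Suppose there are $c,R>0$ and a function $m(x)$ such that $\operatorname{sign}(y-m(x))\,\partial_y\log k\le-c$ whenever $|y-m(x)|\ge R$. Then $k$ is regular. In particular, admissible densities are regular.*
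2. *If $k$ satisfies inequality (1), then $\Lambda_k=\log K-\log(1-K)$ is tame and $c\le\partial_y\Lambda_k\le2B$.*

**Proof.** For $y\ge m(x)$ and $t\ge0$ we have $k(y+t\mid x)\le e^{(B+c)R-ct}k(y\mid x)$. Integration gives $1-K\le c^{-1}e^{(B+c)R}k$. For $y\le m(x)$ the same bound holds for $K$. This proves the first part.

For the second, apply Lemma 16(2) to $K=\int_0^\infty k(y-r\mid x)\,dr$ and to $1-K=\int_0^\infty k(y+r\mid x)\,dr$. Both integrals are at least $k/B$. The bounds now follow from $\partial_y\Lambda_k=k/K+k/(1-K)$. ∎

The next lemma verifies Condition 1. Its first case is an analytic version of an observation of Zhang and Hyvärinen (2009).

**Lemma 18.** *Let $f$ and $\xi$ be tame, let $e^\xi$ be a density, and let $\ell$ satisfy (N1). Then $(f,e^\xi,e^\ell)$ satisfies Condition 1 if $f$ is not monotone, and also if $\inf f'>0$.*

**Proof.** Suppose that Condition 1 fails. For fixed $y$, the analytic function $\pi_{xy}=-\ell''(y-f(x))f'(x)$ is not identically zero in $x$. On an interval where it does not vanish, $\pi_{xx}=r(y)\pi_{xy}$ for some number $r(y)$. By analyticity this holds for all $x$. With $n=y-f(x)$, it reads
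$$\xi''(x)-\ell'(n)f''(x)+\ell''(n)f'(x)\big(f'(x)+r(y)\big)=0.\tag{3}$$

Assume that $f$ is not monotone. Near a local extremum there are $x_1,x_2$ with $f(x_1)=f(x_2)$ and $f'(x_1)\ne f'(x_2)$. Equation (3) says that $\xi'(x)-\ell'(y-f(x))(f'(x)+r(y))$ does not depend on $x$. Thus
$$\xi'(x_1)-\xi'(x_2)=\ell'(y-f(x_1))\big(f'(x_1)-f'(x_2)\big)\qquad\text{for all }y.$$
Then $\ell'$ is constant, which contradicts (N1).

Now assume $\inf f'>0$. Choose $n_0$ with $\ell''(n_0)\ne0$. Evaluating (3) at $x=f^{-1}(y-n_0)$ shows that $r$ is bounded. Since $\ell'$ is bounded, there are sequences $n\to\pm\infty$ along which $\ell''(n)\to0$ and $\ell'(n)\to\psi_\pm$, where $\psi_+<0<\psi_-$. Taking these limits in (3) for fixed $x$ gives $\xi''(x)=\psi_+f''(x)=\psi_-f''(x)$. Hence $\xi''\equiv0$, and $e^\xi$ is not integrable. ∎

### A.2 Proof of Proposition 7

The logistic density $\lambda$ has $\ell'(n)=-\tanh(n/2)$ and $\hat\lambda(\omega)=\pi\omega/\sinh(\pi\omega)$. It satisfies (N1), and (N2) follows from $|\sinh z|\le|z|e^{|z|}$.

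The second density has $\ell'(n)=-n/\sqrt{1+n^2}$, which gives (N1). Its Fourier transform is proportional to $K_1(z)/z$ with $z=\sqrt{1+\omega^2}$. The Bessel function $K_1$ has no zeros in the right half-plane and is asymptotic there to $\sqrt{\pi/(2z)}\,e^{-z}$ (Watson, 1944, §§7.23 and 15.7). This gives (N2).

Every density is an $L^1$-limit of finite mixtures $\sum_mw_m\lambda_s(\cdot-m\delta)$ with integers $m$ and weights $w_m>0$. These satisfy (N1) by Lemma 16(2). Replace $w_m$ by a multiple of $w_mr^m$ for a suitable $r$ close to $1$, so that $\sum_mw_m\zeta^m$ has no zero on the unit circle. Then $\sum_mw_me^{im\delta\omega}$ is bounded away from zero on a strip, and (N2) holds.

For the second part, the marginal on $A$ is $e^{b_A}\prod_{i\in A}\nu(x_i)$, where $b_A$ is bounded and, by Lemma 16(2), tame. The conditional density of $X_j$ given $X_A$ therefore has a tame logarithm and lies within constant factors of $\nu(x_j)$. It inherits inequality (1) from $\nu$.

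Finally, every density is an $L^1$-limit of densities $e^{b}\prod_i\nu(x_i)$ with $b$ bounded and uniformly continuous. Such a $b$ is uniformly approximated by its convolution with a narrow Gaussian, which is bounded and tame. Normalizing completes the proof. ∎

### A.3 Proof of Lemma 8

*Step 1: Deconvolution.* Take $a$ from (N2), fix $\beta>a$, and define $\rho$ by
$$\hat\rho(\omega)=\frac1{\hat\nu(\omega)\cosh(\beta\omega)}.$$
On some strip $|\operatorname{Im}\omega|\le\varepsilon'$, this function is holomorphic and decays exponentially. Shifting the contour in the inversion formula gives $|\rho(u)|\le Ce^{-\varepsilon'|u|}$. The function $\rho$ is real and has integral one, although it need not be positive.

Let $\tau$ and $B$ be the tube radius and the gradient bound of $\log k$. For $\beta s<\tau/2$ and $Bs<\varepsilon'$, put
$$q(t\mid x)=\int\rho(u)\,\frac{k(t-su+i\beta s\mid x)+k(t-su-i\beta s\mid x)}2\,du.$$
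This function is holomorphic on the tube of radius $\tau/2$ and real at real points. On that tube,
$$\Big|\frac qk-1\Big|\le\int|\rho(u)|\big(e^{Bs(|u|+\beta)}-1\big)du,$$
and the right-hand side is at most $\frac12$ for all small $s$. We consider only such $s$. Then $k/2\le q\le3k/2$ at real points.

We have $|k(t+iv\mid x)|\le e^{B|v|}k(t\mid x)$, and $k(t\mid x)\to0$ as $|t|\to\infty$. By Cauchy's theorem, the Fourier transform of $k(\cdot+iv\mid x)$ is therefore $e^{\omega v}\hat k(\omega\mid x)$. Hence
$$\hat q(\omega\mid x)=\hat\rho(s\omega)\cosh(\beta s\omega)\,\hat k(\omega\mid x)=\hat k(\omega\mid x)/\hat\nu(s\omega).$$
Thus $q(\cdot\mid x)$ is a probability density, and $k(\cdot\mid x)=q(\cdot\mid x)*\nu_s$.

Since $|\log(q/k)|\le\log2$ on the tube, Cauchy's estimate shows that $\log q$ is tame. It also shows that $|\partial_t\log q|\le B'$ at real points, with $B'$ **independent of $s$**. Inequality (1) holds for $q$ with the constant $c/3$, so $q$ is regular.

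*Step 2: The quantile transform.* Define $f$ by $\Lambda_q(f(x,z)\mid x)=\Lambda_\nu(z)$. It is tame by Lemmata 16 and 17. If $c_\nu$ is the constant in (1) for $\nu$, then
$$\partial_zf\ge b:=c_\nu/(2B')>0,$$
and $b$ does not depend on $s$. If $Z$ has density $\nu$, then $f(x,Z)$ has density $q(\cdot\mid x)$. Therefore
$$\int\nu(z)\,\nu_s(y-f(x,z))\,dz=k(y\mid x),$$
and (2) defines a conditional density $k^+$. Its logarithm is tame by Lemma 16(1).

*Step 3: Regularity of $k^+$.* We have
$$\partial_z\log k^+=\ell'(z)-\frac1s\,\ell'\Big(\frac{y-f(x,z)}s\Big)\,\partial_zf(x,z).$$
By (N1) there are $c_0,R_0>0$ with $\operatorname{sign}(n)\ell'(n)\le-c_0$ for $|n|\ge R_0$. Let $m=m(x,y)$ solve $f(x,m)=y$. For $|z-m|\ge sR_0/b$ we obtain
$$\operatorname{sign}(z-m)\,\partial_z\log k^+\le\sup|\ell'|-c_0b/s.$$
This is at most $-1$ for all small $s$, and Lemma 17(1) applies.

*Step 4: Nonlinearity.* The density $\nu$ has exponential moments and is not Gaussian, so it has a nonzero cumulant of some order $r\ge3$. Suppose that $f(0,\cdot)$ is affine with slope $\gamma>0$. Then $k(\cdot\mid0)$ is a translate of $\nu_\gamma*\nu_s$, and its cumulants determine $\gamma^2+s^2$ and $\gamma^r+s^r$. These two equations have at most two positive solutions $(\gamma,s)$. We choose a small $s$ that avoids them. ∎

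### A.4 Chains

For $x\in\mathbb R^d$ we write $c_n=(x,w_0,\dots,w_{n-1})$.

**Lemma 19.** *Let $\nu$ be admissible and $k_0(w_0\mid x)$ regular. There are conditional densities $\kappa_n(w_n\mid c_n)$ with tame logarithms and $\kappa_0=k_0$, scales $s_n>0$, and tame functions $h_n$ and $F_n$, such that the following hold for all $n\ge0$.*

- *(a)* $\kappa_n\kappa_{n+1}=\nu\big(w_{n+1}-h_n(c_n)\big)\,\nu_{s_n}\big(w_n-F_n(c_n,w_{n+1})\big)$.
- *(b) Both $h_n$ and $F_n$ are non-monotone in each coordinate of $c_n$ when their other arguments are zero. Moreover, $\inf\partial F_n/\partial w_{n+1}>0$, and $F_n(c_n,\cdot)$ is not affine for some $c_n$.*
- *(c) If $d=0$, the sequence generated by the $\kappa_n$ satisfies no statement $W_i\perp\!\!\!\perp W_j\mid W_S$ with $i\neq j$ and finite $S\not\ni i,j$.*

**Proof.** Iterating Lemma 8 gives regular conditional densities $k_n(z_n\mid x,z_{<n})$ with
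$$k_nk_{n+1}=\nu(z_{n+1})\,\nu_{s_n}\big(z_n-f_n(x,z_{<n},z_{n+1})\big).$$
We will choose bounded tame functions $h_0,h_1,\dots$ in turn, and change variables by
$$w_0=z_0,\qquad w_{n+1}=z_{n+1}+h_n(c_n).$$
This transformation is triangular with unit Jacobian, and each $z_n$ is a tame function of $c_{n+1}$. Let $\kappa_n$ be $k_n$ in the new variables. With $h_{-1}=0$, put
$$g_n(c_n,z)=f_n(x,z_{<n},z)+h_{n-1}(c_{n-1}),\qquad F_n(c_n,w)=g_n\big(c_n,w-h_n(c_n)\big).$$
Then (a) and the second sentence of (b) hold for every choice of the functions $h_n$. Note that $g_n$ and $\kappa_0,\dots,\kappa_n$ do not depend on $h_n$.

*Proof of (b).* Write $c_n=(c^1,c^2,\dots)$ and try $h_n=\gamma\sum_i\sin c^i$. At the points $c_n=0$ and $c_n=\pi e_i$ we have $h_n=0$ and $\partial_ih_n=\pm\gamma$. Hence, at these points,
$$\partial_iF_n(c_n,0)=\partial_ig_n(c_n,0)\mp\gamma\,\partial_zg_n(c_n,0).$$
For large $\gamma$, each of $\partial_ih_n$ and $\partial_iF_n$ takes opposite signs at the two points, for every $i$. This gives (b). The strict sign conditions persist under small perturbations of $h_n$ within any finite-dimensional space of bounded tame functions.

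*Proof of (c).* Assume inductively that no conditional independence holds among $W_0,\dots,W_n$. Consider a statement $W_i\perp\!\!\!\perp W_j\mid W_S$ with $i<j$ whose largest index is $n+1$. We claim that one of two alternatives holds. Either the statement is false for every $h_n$, or there is a bounded tame function $u(c_n)$ such that, for every $h_n$, the statement holds under $h_n+tu$ for at most countably many $t$.

*Case 1: $i=n$, $j=n+1$ and $S=\{0,\dots,n-1\}$.* The statement is false by (a), since $F_n$ is strictly increasing in $w_{n+1}$.

*Case 2: any other statement with $j=n+1$.* If $i<n$, put $m=i$. If $i=n$, choose $m<n$ outside $S$. There is a function $u=\cos(\omega w_m+\theta)$ such that $\mathbf E[u\mid W_i,W_S]$ is not a function of $W_S$. For $m=i$ this follows from positivity of the density. For $m\ne i$ it follows from the induction hypothesis, because characteristic functions determine conditional distributions. The variable $W_{n+1}$ is integrable, and $\mathbf E[W_{n+1}+tu\mid W_i,W_S]$ is a function of $W_S$ for at most one $t$.

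*Case 3: $n+1\in S$.* Here $i<n$, and we take $u=\sin w_i$. Let $S'=S\setminus\{n+1\}$, and let $r(a,b,e,v)$ be the density of $(W_i,W_j,W_{S'},W_{n+1})$ under $h_n$. It is analytic by Lemma 16(2). Under $h_n+tu$ the density is $r(a,b,e,v-t\sin a)$. With $\delta=\sin a-\sin a'$, the statement implies
$$r(a,b,e,v)\,r(a',b',e,v+t\delta)=r(a,b',e,v)\,r(a',b,e,v+t\delta)$$
for all arguments. If this holds for uncountably many $t$, it holds for all $t$ by analyticity. For $\delta\ne0$ we may then replace $v+t\delta$ by a free variable $v'$ and integrate over $v$ and $v'$. The resulting identity extends to $\delta=0$ by continuity. It says that $W_i\perp\!\!\!\perp W_j\mid W_{S'}$, contrary to the induction hypothesis. This proves the claim.

Let $E$ be the span of the functions $\sin c^i$ and the finitely many functions $u$. For each statement, the set of $h_n\in E$ for which it holds is closed, because the marginal densities depend continuously on $h_n$. By the claim and Fubini's theorem, it is a null set. We can therefore choose $h_n\in E$ that satisfies the sign conditions for (b) and none of the statements. ∎

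By (a), the product $\kappa_n\kappa_{n+1}$ is the conditional density generated by the equations
$$W_{n+1}=h_n(C_n)+M_n,\qquad W_n=F_n(C_n,W_{n+1})+N_n,\tag{4}$$
where $M_n\sim\nu$ and $N_n\sim\nu_{s_n}$ are independent. We call (4) **block $n$** of the chain.

Any ANM composed of such blocks, and of source nodes with density $\nu$, is a $\nu$-model. Indeed, it is nonlinear by (b). All its finite marginals have tame log-densities by Lemma 16, and hence so do the conditional densities in Definition 2. Choosing $x_S=0$ there, we obtain Condition 1 from (b) and Lemma 18.

### A.5 Proof of Theorem 9

Apply Lemma 19 with $d=0$ and $k_0=\nu$, and put $X_{n+1}=W_n$.

For even $p$, the density of $(X_1,\dots,X_p)$ is $(\kappa_0\kappa_1)\cdots(\kappa_{p-2}\kappa_{p-1})$. The blocks $0,2,4,\dots$ therefore generate the sequence, and their graph is the first one in the theorem.

For odd $p$, the density is $\kappa_0(\kappa_1\kappa_2)\cdots(\kappa_{p-2}\kappa_{p-1})$. The source $X_1\sim\nu$ together with the blocks $1,3,5,\dots$ therefore also generates the sequence, with the second graph.

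Faithfulness follows from Lemma 19(c). ∎

### A.6 Proof of Theorem 10

For every pair $(j,A)$ with $j\notin A\subseteq\{1,\dots,p\}$, apply Lemma 19 to $k_0=p(x_j\mid x_A)$. This gives a chain with $x=x_A$ and $W_0=X_j$. Draw $\mathbf X$ from its given distribution. Then generate the variables $W_1,W_2,\dots$ of each chain by $\kappa_1,\kappa_2,\dots$, independently across chains given $\mathbf X$. Let $\mathbf W$ consist of $\mathbf X$ and all these variables.

Given $H$, call the $p$ chains $(j,\mathrm{PA}^H_j)$ **active**. By the Markov property, the density of $\mathbf X$ is the product of their factors $\kappa_0$. Call a finite set **$H$-closed** if it consists of $\mathbf X$ and an initial segment $W_1,\dots,W_m$ of each chain, where $m$ is odd for active chains and even, possibly zero, for the others. The density on such a set is
$$\prod_{\text{active}}(\kappa_0\kappa_1)\cdots(\kappa_{m-1}\kappa_m)\ \prod_{\text{inactive}}(\kappa_1\kappa_2)\cdots(\kappa_{m-1}\kappa_m).\tag{5}$$

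Take the even blocks of the active chains and the odd blocks of the others. Every variable receives exactly one equation. The blocks with $n=0$ give the graph $H$, with one additional mediator between each parent set and its child. Every other block receives edges only from $\mathbf X$ and from earlier variables of its own chain. The graph is thus acyclic, has finite ancestor sets, and induces $H$ on $\mathbf X$.

The $H$-closed sets are ancestral and exhaust $\mathbf W$. By (5), this $\nu$-model generates the distribution of $\mathbf W$.

Finally, eliminating the mediators gives $X_j=f_0(X_{\mathrm{PA}^H_j},M_0)+N_0$, where $f_0$, $M_0$ and $N_0$ belong to the active chain of $j$. These noise pairs are independent over $j$, and the equation produces the conditional density $p(x_j\mid x_{\mathrm{PA}^H_j})$. Interventions on $\mathbf X$ therefore follow the truncated factorization of $H$. ∎

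### A.7 Proof of Corollaries 12 and 13

In Theorem 9, the set $\{1,\dots,p\}$ is ancestral in the first graph for even $p$, and in the second graph for odd $p$. The two graphs differ exactly in the edges between consecutive indices. This proves Corollary 12(1).

For Corollary 12(2), let $B_1$ be the smallest $H_1$-closed set, which has $2p$ elements. From $H_t$ to $H_{t+1}$, at most $2p$ chains change between active and inactive. Adding the next variable of each of them turns $B_t$ into an $H_{t+1}$-closed set.

For Corollary 13, take the model of Theorem 9 in which $\{1,\dots,p-1\}$ is ancestral. In block $p-1$, substitute the equation for $X_{p+1}$ into the equation for $X_p$. This gives a structural equation model on $X_1,\dots,X_p$ with a fully connected graph, in which $X_p$ is the sink and has the noise $(M_{p-1},N_{p-1})$. The other model of Theorem 9 restricts to the required $\nu$-model on these variables. ∎

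### A.8 Proof of Proposition 14

Denote the graphs by $G$ and $\tilde G$, and mark the objects of the second model with a tilde. Fix $j$, put $T=\{j\}\cup\mathrm{PA}_j$, and let $i\in\mathrm{PA}_j$. We claim that $i$ has a $\tilde G$-descendant in $T$.

Suppose it has none. Then $\tilde N_i$ is independent of $(X_{T\setminus\{i\}},X_{\widetilde{\mathrm{PA}}_i})$. The conditional density of $X_i$ given $X_{T\setminus\{i\}}$ is therefore a mixture of translates of $e^{\tilde\ell_i}$. Let $L=\sup|\tilde\ell_i''|$. After multiplication by $e^{Lx_i^2/2}$, each translate is log-convex, and by Hölder's inequality so is the mixture. Writing $\Delta$ for the central second difference in $x_i$ with a fixed step $\delta$, we obtain
$$\Delta\log p_T\ge-L\delta^2\qquad\text{almost everywhere.}\tag{6}$$

By the first model and Taylor's formula,
$$\Delta\log p_T=-\ell_j'\big(x_j-f_j(x_{\mathrm{PA}_j})\big)\,\Delta f_j(x_{\mathrm{PA}_j})+O(1),$$
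where the remainder is bounded in $x_j$ for almost every fixed $x_{\mathrm{PA}_j}$. Since $f_j$ is continuous and not affine in $x_i$, there is a $\delta$ such that $\Delta f_j\neq0$ on a nonempty open set. As $\ell_j'$ is unbounded in both directions, this contradicts (6).

Starting from any $i\in\mathrm{PA}_j$, pass repeatedly to a $\tilde G$-descendant in $T$. By the claim, this can stop only at $j$. Every $G$-parent is thus a $\tilde G$-ancestor, and by symmetry both graphs have the same ancestor sets.

Comparing the conditional medians of $X_j$ given its ancestors shows that $f_j-\tilde f_j$ is constant. Both functions depend on all of their arguments, so the parent sets agree. ∎

### A.9 Proof of Proposition 15

First, the derivatives $\ell',\ell'',\dots$ of $\ell=\log\nu$ are linearly independent. Otherwise $\ell'$ would be a bounded exponential polynomial, and hence a trigonometric sum. It would then have the same mean value at $+\infty$ and at $-\infty$, contrary to (N1).

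Put $T_j=\{j\}\cup\mathrm{PA}_j$ and $e_j=\log p_{N_j}(x_j-f_j)$, and define $\tilde T_j$ and $\tilde e_j$ likewise. Each node $v$ lies in finitely many of these sets. Given any sufficiently large finite set of other variables, the conditional density of $X_v$ is proportional to $\exp\sum_{j:v\in T_j}e_j$. The same holds in the second model.

If $T_j=\tilde T_j$, then $e_j=\tilde e_j$, since both equal $\log p(x_j\mid x_{\mathrm{PA}_j})$. With $D=\{j:T_j\ne\tilde T_j\}$ we therefore have, for every $v$,
$$\sum_{j\in D:\,v\in T_j}\partial_ve_j=\sum_{j\in D:\,v\in\tilde T_j}\partial_v\tilde e_j.\tag{7}$$

Suppose that $D\ne\emptyset$. Since each node lies in finitely many of the sets $T_j,\tilde T_j$ with $j\in D$, one of these sets is maximal under inclusion. By symmetry we may assume that it is $T_j$. It has $d+1\ge2$ elements, because $\tilde T_j$ also contains $j$ and differs from it.

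Take $v=j$ in (7) and differentiate once with respect to each parent of $j$. By maximality and acyclicity, only the term from $e_j$ can remain on the left. It is a linear combination of derivatives of $\log p_{N_j}$ at $x_j-f_j$, with coefficients that depend only on the parents. The coefficient of the derivative of order $d+1$ is $\pm\prod_{i\in\mathrm{PA}_j}\partial_if_j$, which is a nonzero analytic function. By linear independence, the left-hand side is not identically zero.

Some term on the right must therefore remain. By maximality, $\tilde T_i=T_j$ for some $i\in D$, and $i\neq j$ because $j\in D$. Put $S=T_j\setminus\{i,j\}$. For every $x_S$, the conditional log-density of $(X_i,X_j)=(x,y)$ has the two forms
$$\pi(x,y)=\xi(x)+\log p_{N_j}\big(y-f_j(x_S,x)\big)=\eta(y)+\log p_{\tilde N_i}\big(x-\tilde f_i(x_S,y)\big).$$
The second form gives $\pi_{xx}/\pi_{xy}=-1/\partial_y\tilde f_i$ wherever $\pi_{xy}\ne0$, and this does not depend on $x$. Condition 1 thus fails for every $x_S$, which contradicts Definition 2. ∎

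## References

R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. Causal discovery with cascade nonlinear additive noise models. In *IJCAI*, 2019. arXiv:1905.09442.

J. Enouen, Y. Zheng, I. Ng, Y. Liu, and K. Zhang. Higher-order causal structure learning with additive models. arXiv:2511.03831, 2025.

P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello, and D. Janzing. Self-compatibility: Evaluating causal discovery without ground truth. In *AISTATS*, 2024. arXiv:2307.09552.

I. I. Hirschman and D. V. Widder. *The Convolution Transform*. Princeton University Press, 1955.

P. Hoyer, D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NIPS 21*, 2009.

K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In *UAI*, 2010.

B. Mazur. On embeddings of spheres. *Bulletin of the American Mathematical Society*, 65:59–65, 1959.

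D. Meier, S. Hiremath, P. Ghosal, and K. Gan. When additive noise meets unobserved mediators: Bivariate denoising diffusion for causal discovery. arXiv:2506.23374, 2025.

J. Peters, D. Janzing, and B. Schölkopf. Causal inference on time series using restricted structural equation models. In *NIPS 26*, 2013. arXiv:1207.5136.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014. arXiv:1309.6779.

S. Peters and J. Y. Halpern. Causal modeling with infinitely many variables. arXiv:2112.09171, 2021.

P. Rolland, V. Cevher, M. Kleindessner, C. Russell, B. Schölkopf, D. Janzing, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. In *ICML*, 2022. arXiv:2203.04413.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23:470–472, 1952.

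C. Schultheiss and P. Bühlmann. Assessing the overall and partial causal well-specification of nonlinear additive noise models. arXiv:2310.16502, 2024.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 2nd edition, 1944.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *UAI*, 2009.
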